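\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\E{\mathbb{E}}\def\R{\mathbb{R}}\def\eps{\varepsilon}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}
\def\u{\mathbf{u}}\def\v{\mathbf{v}}\def\e{\mathbf{e}}\def\dd{\mathbf{d}}

\title{How Often Must Variance Reduction Evaluate a Sample Twice?\\ Tight Rates with a Limited Number of Multi-Point Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
STORM and its adaptive variant Ada-STORM improve on stochastic gradient descent by evaluating nearly every sample at two points. We determine how much of this work can be saved. Suppose that an algorithm draws $T$ samples, uses each in one round, and evaluates only $Q$ of them at more than one point. Under average smoothness, bounded variance and a bounded initial gap, the dimension-free minimax rate for the expected gradient norm is $\Theta(\min\{T^{-1/4},(TQ)^{-1/6}\})$. We also find its exact order in all problem parameters. If average smoothness holds up to a fixed order $p$, and a sample can be evaluated at a fixed number $K\ge2$ of points, the rate is $\Theta(\min\{T^{-p/(3p+1)},T^{-1/3}(T/Q)^{1/(6r)}\})$ with $r=\min\{p,K-1\}$. Thus the rate $T^{-1/3}$ always requires $Q=\Omega(T)$, while for smaller $Q$ three points can be polynomially better than two. The lower bounds hold for all randomized algorithms, and an adaptive method matches them in $T$ and $Q$. Finally, an example shows that compositional Ada-STORM can fail when the inner value and the inner Jacobian share a sample.
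\end{abstract}

\section{Introduction}
We consider the search for a point with small gradient in the non-convex problem
\begin{align}\label{prob}
\min_{\x\in\R^d}f(\x),
\end{align}
where $f$ is smooth and is observed through unbiased stochastic gradients $\nabla f(\x;\xi)$.

With $T$ samples, stochastic gradient descent (SGD) reduces the expected gradient norm to $\mathcal O(T^{-1/4})$ \citep{GL}. Under average smoothness, variance reduction gives $\mathcal O(T^{-1/3})$ \citep{Fang}. The Ada-STORM method of \citet{Jiang24} reaches this rate without knowing the problem parameters, without bounded gradients and without logarithmic factors. Its exponent cannot be improved \citep{Arj23}.

This guarantee uses a resource that SGD does not need. At every iteration after the first, the STORM estimator \citep{CO} computes $\nabla f(\x_t;\xi_t)-\nabla f(\x_{t-1};\xi_t)$, so two points must be evaluated under the same randomness. We refer to such a query as a \emph{coupled call}. It doubles the cost of an iteration. When gradients are measured on a running system, reproducing the randomness can cost much more than drawing a new sample. The lower bound of \citet{Arj23} charges the same price for both kinds of call, so it leaves the following question open.

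\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\it What is the best possible rate when only $Q$ of the $T$ calls are coupled, and is a two-point difference the best use of a coupled call?
\end{minipage}}
\end{center}

We answer both parts with matching upper and lower bounds. They concern unrestricted dimension and the standard oracle in which each call draws a fresh sample. Our results are as follows, and Table~\ref{tab} compares them with earlier ones.
\begin{itemize}
\item Under the three assumptions of Ada-STORM, the minimax rate is $\Theta(\min\{T^{-1/4},(TQ)^{-1/6}\})$. Up to $\sqrt T$ coupled calls give no improvement in order over SGD, and the rate $T^{-1/3}$ requires a constant fraction of coupled calls. The lower bound persists if coupled calls return full stochastic Hessians and all higher derivatives.
\item Under average smoothness up to order $p$, with $K\ge2$ points per coupled call, the rate for fixed $p$ and $K$ is
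\begin{align}\label{rate}
\eps_*=\min\left\{T^{-\frac{p}{3p+1}},\ T^{-\frac13}\left(T/Q\right)^{\frac1{6r}}\right\},\qquad r=\min\{p,K-1\}.
\end{align}
The number of points therefore matters: each additional point improves the trade-off until $K=p+1$. The matching algorithm needs no smoothness constant, variance bound or gap bound.
\item The compositional algorithm of \citet{Jiang24} also shares a sample between the inner value and the inner Jacobian. We give an instance satisfying their assumptions on which every iterate has gradient norm one. Their Theorem~3 therefore does not hold as stated.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Rates after $T$ calls, with problem parameters fixed. The first two rows need smoothness only of the objective. The others use average smoothness.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
Result & Order & Coupled calls & Points & Rate\\
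\midrule
SGD \citep{GL} & $1$ & $0$ & $1$ & $\mathcal O(T^{-1/4})$\\
\citet{He} & $p$ & $0$ & $1$ & $\widetilde{\mathcal O}(T^{-p/(3p+1)})$\\
Ada-STORM \citep{Jiang24} & $1$ & $\Theta(T)$ & $2$ & $\mathcal O(T^{-1/3})$\\
\citet{Arj23} & $1$ & $T$ & any & $\Omega(T^{-1/3})$\\
\midrule
\textbf{Theorem~\ref{t1}} & $1$ & $Q$ & $K\ge2$ & $\Theta(\min\{T^{-1/4},(TQ)^{-1/6}\})$\\
\textbf{Theorems~\ref{t2}, \ref{t3}} & $p$ & $Q$ & $K\ge2$ & $\Theta(\eps_*)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
We first discuss algorithms and then lower bounds, noting the ideas that we borrow.

\subsection{Variance reduction and extrapolation methods}
SPIDER \citep{Fang}, STORM \citep{CO} and the hybrid estimator of \citet{Tran} combine fresh gradients with two-point differences. The upper bound $(TQ)^{-1/6}$ can be obtained by giving these two ingredients different batch sizes, so the content of Theorem~\ref{t1} is its lower bound. Recently, \citet{Jiang26} obtained a single method that adapts to objective smoothness, average smoothness and noiseless gradients. Its $T^{-1/3}$ guarantee also uses $\Theta(T)$ coupled calls.

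Higher-order smoothness allows some acceleration without coupling. \citet{CM} combine normalized steps with the gradient transport of \citet{Arnold} and obtain $\mathcal O(T^{-2/7})$ for objectives with Lipschitz Hessians. \citet{He} extends this to order $p$ by using several extrapolated points. Our algorithm takes normalization and extrapolation from these works. It removes the extrapolation bias with a rarely sampled and reweighted correction, a device familiar from unbiased Monte Carlo estimation \citep{RG}.

\subsection{Lower bounds for non-convex optimization}
\citet{Carmon} prove tight bounds for exact oracles. The closest work to ours is \citet{Arj23}, who prove $\Omega(T^{-1/4})$ under bounded variance and $\Omega(T^{-1/3})$ under average smoothness. Their bounds do not depend on $K$, and they ask what happens under average smoothness when $K=1$. In our notation, their second bound is the case $Q=T$ and their question is the case $Q=0$. Our subject is the whole range of $Q$. \citet{Arj20} show that stochastic Hessians and higher derivatives do not improve the exponent $1/3$ for the total number of queries.

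We use the hidden directions and soft projection of \citet{Carmon}, and smooth progress indicators like those of \citet{Arj23}. Splitting a chain into a large part and a bounded part also appears in the bilevel lower bound of \citet{Wu}. The noise in \citet{Arj23} reveals a new direction on a rare event, which one evaluation detects as well as many. We need a different mechanism to separate the two kinds of call.

\section{Variance reduction with few coupled calls}
This section states the model, gives the minimax rate, and describes the algorithm that attains it.

\subsection{Assumptions}
We use Assumptions 1--3 of \citet{Jiang24}. The constants are positive, the initial point is $\x_1=0$, and $\E[\nabla f(\x;\xi)]=\nabla f(\x)$.
\begin{ass}[Average smoothness]\label{a1}
$\E\Norm{\nabla f(\x;\xi)-\nabla f(\y;\xi)}^2\le L^2\Norm{\x-\y}^2$ for all $\x,\y$.
\end{ass}
\begin{ass}[Bounded variance]\label{a2}
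$\E\Norm{\nabla f(\x;\xi)-\nabla f(\x)}^2\le\sigma^2$ for all $\x$.
\end{ass}
\begin{ass}[Initial gap]\label{a3}
$f(\x_1)-\inf f\le\Delta$.
\end{ass}

In a \emph{call}, the algorithm selects at most $K$ points, using earlier answers and its own random bits. The oracle draws a fresh sample $\xi$ and returns $\nabla f(\cdot;\xi)$ at these points. The call is \emph{single} if it has one point and \emph{coupled} otherwise. For integers $T\ge1$ and $0\le Q\le T$, a \emph{$(T,Q,K)$-algorithm} makes at most $T$ calls, of which at most $Q$ are coupled, and outputs any point $\hat\x$. It may decide adaptively when to couple. The \emph{minimax risk} of a class of instances is
\[
\sup_d\ \inf_{\text{algorithm}}\ \sup_{\text{instance on }\R^d}\ \E\Norm{\nabla f(\hat\x)}.
\]
Throughout, a fraction with denominator $Q=0$ is read as $+\infty$.

\subsection{The minimax rate}
\begin{theorem}\label{t1}
Let $K\ge2$. Under Assumptions~\ref{a1}--\ref{a3}, the minimax risk of $(T,Q,K)$-algorithms is within absolute constant factors of
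\[
\mathcal E=\min\left\{\sqrt{L\Delta},\ \frac{\sqrt{L\Delta}+\sigma}{\sqrt T}+\eps_0\right\},\quad\text{where}\quad
\eps_0=\min\left\{\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/4},\Big(\frac{L^2\Delta^2\sigma^2}{TQ}\Big)^{1/6}\right\}.
\]
The lower bound uses $C^\infty$ sample functions, and it remains valid if coupled calls return their derivatives of all orders.
\end{theorem}

\noindent\textbf{Remark:} Fix $L,\Delta,\sigma$. For small $\epsilon$, reaching accuracy $\epsilon$ requires either $T=\Omega(\epsilon^{-4})$ or $TQ=\Omega(\epsilon^{-6})$. Ada-STORM has $T\asymp Q\asymp\epsilon^{-3}$. Dividing its number of coupled calls by a factor multiplies the necessary number of samples by the same factor, until the cost of SGD is reached.

The hard objective is a chain of locks. To pass lock $j$, the algorithm must query near a hidden high-dimensional vector $\theta_j$. The gradient points towards $\theta_j$, so the lock creates no stationary point. Until the lock opens, all answers are affine in $\theta_j$. Large additive noise hides $\theta_j$ from single calls. Coupled calls cancel this noise, but they face a second noise whose size is limited by average smoothness. Balancing the two gives the product $TQ$.

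\subsection{The proposed method}
We describe the method for a general order $q\ge1$; Theorem~\ref{t1} uses $q=1$. It has a momentum parameter $\beta\in(0,1]$, a length $h>0$ and a correction probability $\pi\in\{0,Q/T\}$. Let $\ell_0,\dots,\ell_{q-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,q-1$, and put $\gamma_i=\ell_i(\beta)-(1-\beta)\ell_i(0)$.

Given the estimator $\v_t$, let $\dd_t=-\v_t/\Norm{\v_t}$, or any unit vector if $\v_t=0$. Set
\begin{align}\label{step}
\x_{t+1}=\x_t+\beta h\,\dd_t,\qquad \y_{t,i}=\x_t+ih\,\dd_t\quad(0\le i<q).
\end{align}
With independent samples and a coin $I_t\in\{0,1\}$, the next estimator is
\begin{align}\label{est}
\begin{split}
\v_{t+1}&=(1-\beta)\v_t+\sum_{i=0}^{q-1}\gamma_i\nabla f(\y_{t,i};\xi_{t,i})+\frac{I_t}{\pi}\mathcal D_t,\\
\mathcal D_t&=\nabla f(\x_{t+1};\xi_t)-\sum_{i=0}^{q-1}\ell_i(\beta)\nabla f(\y_{t,i};\xi_t).
\end{split}
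\end{align}
The last term of $\v_{t+1}$ is omitted when $I_t=0$. Otherwise it costs one coupled call with at most $q+1$ points. For $q=1$, $\mathcal D_t$ is the difference used in STORM. For larger $q$ it is an interpolation remainder. This remainder is smaller for smooth samples, so it can be sampled less often.

\begin{algorithm}[t]
\caption{Momentum with Occasional Corrections}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} budgets $T,Q$, initial point $\x_1$, parameters $q,\beta,h,\pi$
\STATE Set $n=\lfloor T/(q+2)\rfloor$; if $n=0$, return $\x_1$
\STATE Draw independent Bernoulli$(\pi)$ coins $I_1,\dots,I_{n-1}$; redraw all of them until $\sum_tI_t\le Q$
\STATE Let $\v_1$ be the average of $n$ single calls at $\x_1$
\FOR{$t=1$ \textbf{to} $n-1$}
\STATE Obtain $\x_{t+1}$ from \eqref{step} and $\v_{t+1}$ from \eqref{est}
\ENDFOR
\STATE Return a uniformly random $\hat\x\in\{\x_1,\dots,\x_n\}$
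\end{algorithmic}
\end{algorithm}

\section{Extension to higher-order average smoothness}
In Theorem~\ref{t1}, two points per coupled call are as good as any larger number. This changes for smoother samples. Write $\partial_\v$ for the derivative in direction $\v$, and put $L_1=L$. The next assumption is void for $p=1$.
\begin{ass}[Average smoothness up to order $p\ge2$]\label{a4}
The map $\nabla f(\cdot;\xi)$ is almost surely $C^p$, and $\E\Norm{\partial_\v^s\nabla f(\x;\xi)}^2\le L_s^2$ for all $\x$, all unit vectors $\v$ and $2\le s\le p$.
\end{ass}

With $\eps_*$ and $r$ from \eqref{rate}, choose
\begin{align}\label{par}
\beta=\eps_*^2,\qquad h=\frac1{T\eps_*^3},\qquad
(q,\pi)=\begin{cases}(p,0)&\text{if }\eps_*=T^{-p/(3p+1)},\\ (r,Q/T)&\text{otherwise.}\end{cases}
\end{align}
These choices use only $T,Q,K$ and $p$.

\begin{theorem}\label{t2}
Let $p\ge1$ and $K\ge2$. Algorithm~\ref{alg} with the parameters \eqref{par} is a $(T,Q,K)$-algorithm. Under Assumptions~\ref{a1}--\ref{a4}, it satisfies
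\[
\E\Norm{\nabla f(\hat\x)}\le C_p\Big(\Delta+\sigma+\max_{s\le p}L_s\Big)\eps_*,
\]
where $C_p$ depends only on $p$.
\end{theorem}

No algorithm has a better rate, even if it knows the problem parameters.

\begin{theorem}\label{t3}
Let $p\ge1$ and $K\ge2$. Under Assumptions~\ref{a1}--\ref{a4}, the minimax risk of $(T,Q,K)$-algorithms is at least $c\,\eps_*$, where $c>0$ depends only on $p$, $K$ and the positive constants $\Delta,\sigma,L_1,\dots,L_p$.
\end{theorem}

\noindent\textbf{Remark:} Take $p=2$ and $Q\asymp T^{3/4}$. The optimal rate is $T^{-7/24}$ with two points per coupled call and $T^{-5/16}$ with three. This is a separation from every two-point algorithm. It disappears at $Q=T$, where all $p$ and all $K\ge2$ give $T^{-1/3}$. Conversely, for each fixed $p$ and $K$, the rate $T^{-1/3}$ forces $Q=\Omega(T)$.

\section{Sample sharing in compositional optimization}
For $F(\x)=f(g(\x))$, Algorithm~2 of \citet{Jiang24} runs $\x_{t+1}=\x_t-\eta_t\v_t$ with
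\begin{align}\label{comp}
\begin{split}
\u_t&=(1-\beta)\u_{t-1}+g(\x_t;\zeta_t)-(1-\beta)g(\x_{t-1};\zeta_t),\\
\v_t&=(1-\beta)\v_{t-1}+\nabla f(\u_t;\xi_t)\nabla g(\x_t;\zeta_t)-(1-\beta)\nabla f(\u_{t-1};\xi_t)\nabla g(\x_{t-1};\zeta_t).
\end{split}
\end{align}
Here $\u_1$ and $\v_1$ are batch averages of $g(\x_1;\zeta)$ and $\nabla f(\u_1;\xi)\nabla g(\x_1;\zeta)$. Their Theorem~3 asserts the rate $\mathcal O(T^{-1/3})$. It assumes that both levels are Lipschitz and smooth in mean square, that the oracles have bounded variance, and that $F$ is bounded below. These conditions allow $g(\x;\zeta)$ and $\nabla g(\x;\zeta)$ to be correlated.

\begin{theorem}\label{t4}
There is an instance with $d=1$ satisfying these conditions on which \eqref{comp} gives $|F'(x_t)|=1$ for every $t$ and every sample sequence. This holds for all $\beta\in[0,1]$, all step sizes $\eta_t\in[0,1]$ and every initial batch size.
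\end{theorem}

\noindent\textbf{Remark:} Their parameters $\beta=T^{-2/3}$ and $\eta_t\le T^{-1/3}$ are covered. Their proof treats the new term of $\v_t$ as unbiased given $\u_t$, although $\u_t$ depends on $\zeta_t$. The resulting bias is small in one step, but the recursion accumulates it for about $1/\beta$ steps. This is a form of the double-sampling problem \citep{Baird}. The example does not apply if the Jacobian uses an independent sample, and it does not concern their other theorems.

\section{Conclusion}
We have determined the dimension-free minimax rate as a function of the number of samples, the number of coupled calls, the number of points per call and the order of average smoothness. No method with the rate of Ada-STORM can save more than a constant factor of its coupled calls. When coupled calls are scarce and the samples are smoother, higher-order corrections outperform two-point differences. Our lower bounds use high dimension and mean-square derivative bounds. They do not cover fixed dimension, almost sure smoothness bounds, or samples stored for later calls.

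\appendix
\section{The hard instance}
Both lower bounds follow from the next proposition. Its constants $C$ and $C_s$ depend only on the displayed subscript and, for noise of type II, on $K$. Derivatives are measured in operator norm. By polarization, it suffices to bound $\partial_\v^s$ for unit vectors $\v$.

\begin{prop}\label{hard}
Let $N\ge1$ be an integer, let $\tau\in(0,1]$, and let $a,b\ge0$ satisfy
\begin{align}\label{count}
\frac{T}{\lfloor a\rfloor+1}+\frac{Q}{\lfloor b\rfloor+1}<N.
\end{align}
Fix one of the two types below. There is a dimension in which, for every $(T,Q,K)$-algorithm, some instance has $\E\Norm{\nabla F(\hat\x)}\ge1/30$ and the following properties. Its samples are $C^\infty$ functions
\[
F(\x;\xi)=F(\x)+\ip{\nu}{\x}+\Xi(\x),
\]
where $\nu$ and $\Xi$ are independent, centered and Gaussian. Moreover, $F(0)-\inf F\le CN$ and $\E\Norm\nu^2\le Ca$. For all $\x$ and unit $\v$, we have $\Norm{\partial_\v^s\nabla F(\x)}\le C_s$ for $s\ge1$, and for $s\ge0$,
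\begin{align}\label{noise}
\E\Norm{\partial_\v^s\nabla\Xi(\x)}^2\le
\begin{cases}C_s\,b&\text{(type I)},\\ C_s\,b\,\tau^{2(s-K+1)}&\text{(type II)}.\end{cases}
\end{align}
For type I, coupled calls may return derivatives of all orders.
\end{prop}

\subsection{The objective}
Fix a non-increasing $C^\infty$ function $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For $\z\in\R^N$, define
\[
\psi(t)=\chi(t-2),\qquad S_j=\sum_{i\le j}\psi(z_i),\qquad w_j(\z)=\chi(S_{j-1})-\chi(S_j).
\]
The weights $w_j$ smoothly select the first coordinate that is not yet large.

\begin{lemma}\label{weights}
For $s\ge0$ and $\Norm\v\le1$, we have $\sum_j|\partial_\v^sw_j(\z)|\le C_s$.
\end{lemma}
\begin{proof}
Let $\mathbf J_j=(S_j,\partial_\v S_j,\dots,\partial_\v^sS_j)$, evaluated at $\z$. The chain rule gives $\partial_\v^s\chi(S_j)=\Psi(\mathbf J_j)$ for a smooth function $\Psi$ that depends only on $s$ and vanishes when its first argument is at least $1$. Let $j^*$ be the first index with $S_j\ge1$, or $N$ if there is none. Terms with $j>j^*$ vanish, and $\sum_{i\le j^*}\psi(z_i)\le2$.

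Since $\psi\ge0$ has a bounded second derivative, $\psi'^2\le C\psi$. By Cauchy--Schwarz, $\sum_{i\le j^*}|\psi'(z_i)v_i|\le C$. For $k\ge2$, we also have $\sum_i|\psi^{(k)}(z_i)v_i^k|\le C_k$. Hence $\sum_{j\le j^*}\Norm{\mathbf J_j-\mathbf J_{j-1}}\le C_s$. As $\mathbf J_0=0$ and $\Psi$ is Lipschitz on bounded sets, the claim follows.
\end{proof}

For $R\ge1$, let $\rho_R(\y)=\y/\sqrt{1+\Norm\y^2/R^2}$. Its Jacobian $J_R$ is symmetric, with eigenvalues $(1+\Norm\y^2/R^2)^{-1/2}$ and $(1+\Norm\y^2/R^2)^{-3/2}$. For unit $\v$ and $s\ge1$,
\begin{align}\label{rho}
\Norm{J_R}\le1,\qquad \Norm{I-J_R(\y)}\le\min\Big\{1,\frac{3\Norm\y^2}{2R^2}\Big\},\qquad \Norm{\partial_\v^s\rho_R}\le C_sR^{1-s}.
\end{align}
The last constant is independent of the dimension, because the computation takes place in the span of $\y$ and $\v$. Write $\rho=\rho_{50}$.

Take $\theta_1,\dots,\theta_N\in\R^D$. For $\y\in\R^D$, set
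\[
P(\z,\y)=\sum_{j=1}^Nw_j(\z)\Big[\ip{\theta_j}{\rho(\y)}+\chi\big(50\Norm{\y-\theta_j}^2\big)(1+\sin z_j)\Big].
\]
If all $\Norm{\theta_j}\le2$, the derivatives of order $s\ge0$ of each bracket are at most $C_s$. By Lemma~\ref{weights} and the Leibniz rule, the same holds for $P$. Fix an absolute constant $M$ such that $\Norm{\nabla P}\le M-1$ in this case, and define
\[
A(t)=-M\int_0^t\big(1-\chi(u^2)\big)\chi(u-3)\,du,\qquad
H(\z,\y)=\tfrac12\Norm\y^2+\sum_{j=1}^NA(z_j)-P(\z,\y).
\]
Then $A\ge-4M$ and $-M\le A'\le0$. Also, $A(t)=0$ when $t^2\le1/2$, and $A'=-M$ on $(-\infty,-1]\cup[1,3]$. Thus $\Norm{\nabla_\z H}\le B:=2M\sqrt N$.

Choose $R\ge48(B+1)$, depending only on $N$, such that $\Norm{I-J_R}\le1/(8B)$ on the ball of radius $48(B+1)$. Let $U$ have orthonormal columns $\u_1,\dots,\u_N\in\R^D$. For $\x=(\x',\y)\in\R^{2D}$, the objective is
\[
F(\x)=H(\z,\y)+\tfrac1{96}\Norm{\x'}^2,\qquad \z=U^\top\rho_R(\x').
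\]

\begin{lemma}\label{obj}
Suppose all $\Norm{\theta_j}\le2$. Then $F$ satisfies the gap and derivative bounds of Proposition~\ref{hard}. Moreover, $\Norm{\nabla F(\x)}\ge1/15$ whenever $|z_N|\le1/2$.
\end{lemma}
\begin{proof}
The gap bound follows from $A(0)=0$, $A\ge-4M$ and $|P|\le C$. Derivatives of $H$ of order $s\ge2$ are at most $C_s$. In the chain rule for the derivative of $F$ of order $s\ge2$, the only other term pairs $\nabla_\z H$ with the $s$-th derivative of $\rho_R$. By \eqref{rho}, it is at most $BC_sR^{1-s}\le C_s$.

Now let $|z_N|\le1/2$. We claim that either $\Norm{\nabla_\y H}\ge1/15$, or
\begin{align}\label{coord}
z_i\le3\quad\text{and}\quad\partial H/\partial z_i\le-1/2\quad\text{for some }i.
\end{align}
If some $z_i$ lies in $(-\infty,-1]\cup[1,3]$, then \eqref{coord} holds by the choice of $M$. Otherwise all coordinates lie in $(-1,1)\cup(3,\infty)$. Let $j$ be the first index with $|z_j|<1$. Near $\z$, we have $w_j=1$ and all other weights are zero. If $\Norm{\y-\theta_j}\le1/10$, then $\partial H/\partial z_j\le-\cos z_j\le-1/2$. In the remaining case, we use $\chi'\le0$ to write
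\[
\nabla_\y H=(1+\alpha)(\y-\theta_j)+(I-J_{50}(\y))\theta_j\qquad\text{with }\alpha\ge0.
\]
By \eqref{rho}, the last term has norm at most $2$, and at most $0.03$ if $\Norm{\y-\theta_j}\le3$. Hence $\Norm{\nabla_\y H}\ge0.07$, which proves the claim.

Since $\nabla_\y F=\nabla_\y H$, it remains to treat \eqref{coord}. We have $\nabla_{\x'}F=J_R(\x')U\nabla_\z H+\x'/48$. Its norm is at least $1$ if $\Norm{\x'}\ge48(B+1)$. Otherwise $\ip{\u_i}{\x'}=z_i\sqrt{1+\Norm{\x'}^2/R^2}\le6$, and therefore $\ip{\u_i}{\nabla_{\x'}F}\le-\frac12+\frac18+\frac18=-\frac14$.
\end{proof}

Define $V_j(\x)=\chi(S_{j-1})\rho(\y)$, and let $G_j(\x)$ be the matrix with $G_j(\x)\theta=\nabla\ip{\theta}{V_j(\x)}$. Since $\chi(S_{j-1})=1-\sum_{l<j}w_l$, Lemma~\ref{weights} and \eqref{rho} give
\begin{align}\label{G}
\Norm{\partial_\v^sG_j(\x)\theta}\le C_s\Norm\theta\qquad(s\ge0,\ \Norm\v=1).
\end{align}
Let $\Gamma$ denote this constant for $s=0$.

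\subsection{The noise}
The additive noise is $\nu\sim\mathcal N(0,2a\Gamma^2I_{2D}/D)$, so $\E\Norm\nu^2=4\Gamma^2a$.

\paragraph{Type I.} With independent $\zeta_j\sim\mathcal N(0,I_D/D)$, let
\[
\Xi(\x)=\sqrt{2b}\sum_{j=1}^Nw_j(\z)\ip{\zeta_j}{\rho(\y)}.
\]
By Lemma~\ref{weights} and \eqref{rho}, $\Norm{\partial_\v^s\nabla\Xi}\le C_s\sqrt b\max_j\Norm{\zeta_j}$. Each $\Norm{\zeta_j}^2$ has mean $1$ and variance $2/D$, so $\E\max_j\Norm{\zeta_j}^2\le1+\sqrt{2N/D}$. This proves \eqref{noise} for $D\ge2N$.

\paragraph{Type II.} Put $m=K-1$. Let $Z_0(\x)=\ip{\zeta}{\x}$ with $\zeta\sim\mathcal N(0,I_{2D})$. For $1\le k\le m$, let $Z_k$ be a centered Gaussian field with covariance $\exp(-k\Norm{\x-\tilde\x}^2)$, in its version with $C^\infty$ paths. Take these fields independent, and set
\[
Z=Z_0+\sum_{k=1}^m\sqrt{\frac1{2k}\binom mk}\,Z_k,\qquad
\Xi(\x)=\frac{\kappa}{\tau\sqrt D}Z(\tau\x),\qquad \kappa^2=2b\,\Gamma_K\tau^{-2m}.
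\]
The constant $\Gamma_K$ is fixed in \eqref{fisher} below. Each coordinate of $\partial_\v^s\nabla Z$ involves only a two-dimensional restriction of $Z$, so it has variance at most $C_s$. Summing over the $2D$ coordinates proves \eqref{noise}. Differentiating the covariances shows that, for $\e\perp\x-\tilde\x$ and any $\e'$,
\begin{align}\label{cov}
\E\big[\partial_\e Z(\x)\,\partial_{\e'}Z(\tilde\x)\big]=\ip{\e}{\e'}\big(1+e^{-\Norm{\x-\tilde\x}^2}\big)^m.
\end{align}

The next lemma says that a combination of $m+1$ evaluations can cancel this noise only by also cancelling every $C^m$ signal.

\begin{lemma}\label{interp}
Let $m\ge0$, and let $\phi$ be a smooth function on a Euclidean space whose derivatives of orders $0,\dots,m$ are bounded by $1$. For all points $\x_0,\dots,\x_m$ and real $c_0,\dots,c_m$,
\[
\Big|\sum_ic_i\phi(\x_i)\Big|^2\le C_m\sum_{i,l}c_ic_l\big(1+e^{-\Norm{\x_i-\x_l}^2}\big)^m.
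\]
\end{lemma}
\begin{proof}
The Hilbert-space valued map
\[
\Phi(\x)=\Big(1,\ \big(e^{-\Norm\x^2}\sqrt{2^k/k!}\;\x^{\otimes k}\big)_{k\ge0}\Big)
\]
satisfies $\ip{\Phi(\x)}{\Phi(\tilde\x)}=1+e^{-\Norm{\x-\tilde\x}^2}$. The double sum therefore equals $\Norm{\mathcal T}^2$, where $\mathcal T=\sum_ic_i\Phi(\x_i)^{\otimes m}$.

We use induction on $m$. The case $m=0$ is immediate. For $m\ge1$, translate so that $\x_0=0$. Let $\e$ range over an orthonormal basis of the span of the points, which has at most $m$ elements. On this span,
\[
\phi(\x)=\phi(0)+\big(1-e^{-\Norm\x^2}\big)\big(\phi(\x)-\phi(0)\big)+\sum_\e\ip{\e}{\x}e^{-\Norm\x^2}\int_0^1(\partial_\e\phi)(t\x)\,dt.
\]
The constant term contributes at most $|\sum_ic_i|\le\Norm{\mathcal T}$, since $\sum_ic_i$ is a coordinate of $\mathcal T$. Every other term has the form $\ip{g}{\Phi(\x)}\tilde\phi(\x)$. Here $\Norm g\le\sqrt2$, $\ip{g}{\Phi(0)}=0$, and the derivatives of $\tilde\phi$ of orders below $m$ are bounded by $2$. Apply the induction hypothesis to $\tilde\phi/2$ at $\x_1,\dots,\x_m$, with coefficients $c_i\ip{g}{\Phi(\x_i)}$. The corresponding tensor is the contraction of $\mathcal T$ with $g$, so its norm is at most $\sqrt2\Norm{\mathcal T}$. Adding the at most $m+2$ terms completes the proof.
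\end{proof}

Consider at most $K$ distinct points $\x_i$, and the positive definite matrix $\Sigma_{il}=(1+e^{-\tau^2\Norm{\x_i-\x_l}^2})^m$. For unit $\e$, by \eqref{G}, the function $\x\mapsto\ip{\e}{G_j(\x/\tau)\theta}$ has derivatives up to order $m$ bounded by $C\tau^{-m}\Norm\theta$. Apply Lemma~\ref{interp} at the points $\tau\x_i$ and maximize over $\e$. This gives
\[
\Big\|\sum_ic_iG_j(\x_i)\theta\Big\|^2\le C\tau^{-2m}\Norm\theta^2\,c^\top\Sigma c.
\]
Every row $c$ of $\Sigma^{-1/2}$ has $c^\top\Sigma c=1$. Summing over these rows, we obtain a constant $\Gamma_K$ such that, for any orthonormal family of vectors $\e$,
\begin{align}\label{fisher}
\sum_\e\mu_\e^\top\Sigma^{-1}\mu_\e\le\Gamma_K\tau^{-2m}\Norm\theta^2,\qquad\text{where }\mu_\e=\big(\ip{\e}{G_j(\x_i)\theta}\big)_i.
\end{align}

\subsection{Proof of Proposition~\ref{hard}}
Let $D$ be a multiple of $N$, and split $\R^D$ into $N$ equal coordinate blocks. Draw $\u_j$ uniformly from the unit sphere of block $j$, and draw $\theta_j\sim\mathcal N(0,I_D/D)$, all independently. We let $D\to\infty$ with all other parameters fixed. Every estimate below is uniform over algorithms.

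\paragraph{Phases.} Divide the calls into consecutive phases. A phase ends as soon as it contains $\lfloor a\rfloor+1$ single calls or $\lfloor b\rfloor+1$ coupled calls. By \eqref{count}, fewer than $N$ phases are completed. We regard the output as one further single call, which thus lies in a phase $j\le N$. Within its phase, each call is preceded by at most $a$ single calls and at most $b$ coupled calls.

Call a point of phase $j$ \emph{blocked} if $\Norm{\y-\theta_j}\ge1/5$ and $|z_l|\le1/2$ for all $l\ge j$. Near such a point, $A(z_l)=0$ and $\chi(S_l)=0$ for $l\ge j$, and $\chi(50\Norm{\y-\theta_j}^2)=0$. Hence, in a neighborhood of the point,
\begin{align}\label{local}
F(\x;\xi)=F_{<j}(\x)-\ip{\theta_j}{V_j(\x)}+\ip{\nu}{\x}+\Xi_j(\x).
\end{align}
Here $F_{<j}$ consists of the two quadratic terms of $F$ and the summands with index below $j$. For type II, $\Xi_j=\Xi$. For type I,
\[
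\Xi_j(\x)=\sqrt{2b}\Big(\sum_{l<j}w_l(\z)\ip{\zeta_l}{\rho(\y)}+\ip{\zeta_j}{V_j(\x)}\Big).
\]
The right side of \eqref{local} involves no $\u_l$ with $l\ge j$ and no $\theta_l$ with $l>j$.

Consider the \emph{surrogate run}, in which all calls of phase $j$ are answered from the right side of \eqref{local}. If all its points are blocked, it coincides with the true run, by induction on the calls. We show that this happens with probability tending to one.

\paragraph{The directions stay hidden.} The points of phase $j$ in the surrogate run are independent of $\u_j,\dots,\u_N$. Since $\Norm{\rho_R}\le R$, Chebyshev's inequality gives $\Pr(|z_l|>1/2)\le4R^2N/D$ for each such point and each $l\ge j$.

\paragraph{The lock stays closed.} Fix $j$. Condition on the algorithm's random bits, on $U$, on $\theta_1,\dots,\theta_{j-1}$, and on the samples of earlier phases. The law of $\theta_j$ is still Gaussian with precision matrix $DI$. After each call of phase $j$ that does not end the phase, we condition on the following data, which determine its answer.
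\begin{itemize}
\item \emph{A single call at $\x$.} Reveal $\Xi_j$ and $\nu-G_j(\x)\theta_j$. This is a linear observation of $\theta_j$ with independent Gaussian noise. It adds $DG_j^\top G_j/(2a\Gamma^2)\preceq\frac{D}{2a}I$ to the precision.
\item \emph{A coupled call, type I.} Reveal $\nu$, the vectors $\zeta_l$ for $l<j$, and $\theta_j-\sqrt{2b}\,\zeta_j$. These determine the whole function \eqref{local}, including all its derivatives. The precision increases by $\frac D{2b}I$.
\item \emph{A coupled call, type II.} Let $W$ be the span of the differences of its distinct points $\x_i$. Reveal $\nu$, and the projections onto $W$ of both $\nabla\Xi(\x_i)$ and $G_j(\x_i)\theta_j$. This fixes at most $K^2$ linear functionals of $\theta_j$. Then, for $\e$ in an orthonormal basis of $W^\perp$, reveal $(\partial_\e\Xi(\x_i)-\ip{\e}{G_j(\x_i)\theta_j})_i$. By \eqref{cov}, the noise vectors $(\partial_\e\Xi(\x_i))_i$ have covariance $\kappa^2\Sigma/D$, and are independent of each other and of the data already revealed. By \eqref{fisher}, the precision increases by at most $D\kappa^{-2}\Gamma_K\tau^{-2m}I=\frac D{2b}I$.
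\end{itemize}
The first case occurs only if $a\ge1$, and the others only if $b\ge1$.

The type and the points of each call are determined by the earlier data, so these Gaussian updates apply successively. Whenever a point of phase $j$ is chosen, the conditional law of $\theta_j$ is therefore Gaussian on an affine subspace of dimension $D'\ge D-TK^2$. Its precision there is at most $(D+D/2+D/2)I=2DI$, so its density is at most $(D/\pi)^{D'/2}$, with $\pi$ the usual constant. A $D'$-dimensional ball of radius $1/5$ has volume at most $(2\pi e/(25D'))^{D'/2}$. The conditional probability that $\Norm{\y-\theta_j}<1/5$ is thus at most
\[
\Big(\frac{2eD}{25D'}\Big)^{D'/2},
\]
which tends to zero uniformly over $D-TK^2\le D'\le D$.

\paragraph{Conclusion.} There are at most $N$ phases, each with at most $TK+1$ points. By a union bound, for large $D$, with probability at least $1/2$ all points are blocked and all $\Norm{\theta_j}\le2$. On this event, the true output has $|z_N|\le1/2$, and Lemma~\ref{obj} gives $\Norm{\nabla F(\hat\x)}\ge1/15$. By averaging, some fixed $U$ and $\theta_1,\dots,\theta_N$, with all $\Norm{\theta_j}\le2$, give $\E\Norm{\nabla F(\hat\x)}\ge1/30$. \qed

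\subsection{Rescaling}
For $c,\eps,h>0$, consider the instance
\begin{align}\label{scale}
f(\x;\xi)=c\,\eps h\,F(\x/h;\xi).
\end{align}
This multiplies the gap by $c\eps h$ and each derivative $\partial_\v^s\nabla$ by $c\eps h^{-s}$. An algorithm for $f$ is also an algorithm for $F$, so Proposition~\ref{hard} gives risk at least $c\eps/30$. A bound $\E\Norm{\partial_\v\nabla f(\x;\xi)}^2\le L^2$ implies Assumption~\ref{a1}, by integration along a segment. Finally, \eqref{count} always holds for
\begin{align}\label{ab}
a=2T/N,\qquad b=2Q/N\le a.
\end{align}

\section{Proof of Theorem~\ref{t1}}
\subsection{Lower bound}
We have
\[
\mathcal E\le\sqrt{L\Delta/T}+\min\{\sqrt{L\Delta},\sigma/\sqrt T\}+\min\{\sqrt{L\Delta},\eps_0\}.
\]
It suffices to bound the risk below by a constant multiple of each term. The first two bounds are standard, and we include them for completeness. We use only noise of type I, so all constants are absolute and coupled calls may return all derivatives.

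\paragraph{The first term.} Take $a=b=0$ and $N=2T+1$, which satisfy \eqref{count}. Apply \eqref{scale} with $\eps=\sqrt{L\Delta/N}$ and $h=\eps/L$. There is no noise, the gap is at most $cC\Delta$, and the smoothness constant is at most $cCL$. A small absolute $c$ gives the claim.

\paragraph{The second term.} Let $\eps=\frac12\min\{\sqrt{L\Delta},\sigma/\sqrt T\}$. On $\R$, take $f_\pm(x;\xi)=\frac L2x^2+(\pm\eps+\sigma\xi)x$ with standard normal $\xi$. Both instances satisfy the assumptions. The two laws of $T$ sample functions have Kullback--Leibler divergence $2T\eps^2/\sigma^2\le1/2$, and hence total variation distance at most $1/2$. Since $|f_+'(x)|+|f_-'(x)|\ge2\eps$ everywhere, the two risks sum to at least $\eps$.

\paragraph{The third term.} We may assume $\eps_0\ge\sigma/\sqrt T$, since otherwise the second term dominates. Use \eqref{scale} and \eqref{ab} with
\[
\eps=\eps_0,\qquad N=\lceil T\eps^2/\sigma^2\rceil\le2T\eps^2/\sigma^2,\qquad h=\Delta/(\eps N).
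\]
The gap is at most $cC\Delta$, and the variance is at most $c^2C\eps^2(a+b)\le4c^2C\sigma^2$. The squared average smoothness constant is at most
\[
c^2C\,\frac{\eps^2(1+b)}{h^2}=c^2C\,\frac{\eps^4(N^2+2QN)}{\Delta^2}
\le4c^2C\Big(\frac{T^2\eps^8}{\Delta^2\sigma^4}+\frac{TQ\eps^6}{\Delta^2\sigma^2}\Big)\le8c^2CL^2.
\]
The last step uses both entries of the minimum defining $\eps_0$. For a small absolute $c$, all assumptions hold, and the risk is at least $c\eps_0/30$.

\subsection{Upper bound}
Algorithm~\ref{alg} makes at most $n+(n-1)(q+1)\le T$ calls, of which at most $Q$ are coupled. We analyze it for every $q$.

\begin{lemma}\label{upper}
Suppose Assumptions~\ref{a1}--\ref{a4} hold with $p\ge q$, and $T\ge q+2$. Let $\lambda=\sqrt{\beta/\pi}$ if $\pi>0$, and $\lambda=1$ if $\pi=0$. Then Algorithm~\ref{alg} satisfies
\[
\E\Norm{\nabla f(\hat\x)}\le C_q\Big(\frac{\Delta}{\beta hT}+L\beta h+\frac\sigma{\sqrt T}+\sigma\sqrt\beta+\lambda L_qh^q\Big).
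\]
\end{lemma}
\begin{proof}
For independent coins, $\E\sum_tI_t\le Q/3$, so $\sum_tI_t\le Q$ with probability at least $2/3$. Conditioning on this event increases the expectation of a non-negative variable by at most a factor $3/2$. We may therefore analyze independent coins.

We first show that, conditionally on the past,
\begin{align}\label{rem}
\E\Norm{\mathcal D_t}^2\le(L_q\beta h^q)^2.
\end{align}
For $q=1$, this is Assumption~\ref{a1}. For $q\ge2$, put $g(s)=\nabla f(\x_t+sh\dd_t;\xi_t)$. Newton's interpolation formula gives
\[
\mathcal D_t=g[0,\dots,q-1,\beta]\prod_{i=0}^{q-1}(\beta-i).
\]
By the Hermite--Genocchi formula, the divided difference is an average of $g^{(q)}/q!$ under a probability measure that does not depend on $\xi_t$. The product is at most $\beta(q-1)!$ in absolute value. Jensen's inequality and Assumption~\ref{a4} now give \eqref{rem}.

Let $\e_t=\v_t-\nabla f(\x_t)$, so that $\E\Norm{\e_1}^2\le\sigma^2/n$. Since $\ell_i(0)$ equals $1$ for $i=0$ and $0$ otherwise,
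\[
\sum_i\gamma_i\nabla f(\y_{t,i})+\E[\mathcal D_t\mid\text{past}]=\nabla f(\x_{t+1})-(1-\beta)\nabla f(\x_t).
\]
Also $|\gamma_i|\le C_q\beta$, because $\gamma_i$ is a polynomial in $\beta$ that vanishes at zero.

If $\pi>0$, then $\e_{t+1}-(1-\beta)\e_t$ is a martingale difference. Its second moment is at most $\beta^2(C_q\sigma^2+L_q^2h^{2q}/\pi)$. If $\pi=0$, it is a martingale difference with second moment at most $C_q\beta^2\sigma^2$, plus a bias of norm at most $L_q\beta h^q$. We unroll the recursion and use $\sum_{k\ge0}(1-\beta)^{2k}\le\sum_{k\ge0}(1-\beta)^k=1/\beta$. In both cases,
\begin{align}\label{err}
\E\Norm{\e_t}\le\sigma/\sqrt n+C_q\sigma\sqrt\beta+\lambda L_qh^q.
\end{align}

Finally, $\ip{\nabla f(\x_t)}{\dd_t}\le-\Norm{\v_t}+\Norm{\e_t}\le-\Norm{\nabla f(\x_t)}+2\Norm{\e_t}$. Assumption~\ref{a1} makes $f$ an $L$-smooth function, so
\[
f(\x_{t+1})\le f(\x_t)-\beta h\Norm{\nabla f(\x_t)}+2\beta h\Norm{\e_t}+\tfrac L2\beta^2h^2.
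\]
Sum over $t\le n$, defining $\x_{n+1}$ by \eqref{step}, and divide by $n\beta h$. The lemma follows from \eqref{err} and $n\ge T/(2q+4)$.
\end{proof}

The initial point has $\Norm{\nabla f(\x_1)}\le\sqrt{2L\Delta}$. Returning it suffices if $\mathcal E=\sqrt{L\Delta}$ or $T\le2$. Otherwise $\mathcal E$ is at least each of $\sqrt{L\Delta/T}$, $\sigma/\sqrt T$ and $\eps_0$. Apply Lemma~\ref{upper} with
\[
q=1,\qquad\beta=\min\{1,\mathcal E^2/\sigma^2\},\qquad h=\Delta/(\beta T\mathcal E).
\]
Each of its first four terms is at most $\mathcal E$. If $\beta=1$, take $\pi=0$, so that the last term equals the second. If $\beta<1$, the last term is
\[
\frac{L\Delta\sigma^2}{T\mathcal E^3}\quad\text{for }\pi=0,\qquad\qquad
\frac{L\Delta\sigma}{\mathcal E^2\sqrt{TQ}}\quad\text{for }\pi=Q/T>0.
\]
Since $\mathcal E\ge\eps_0$, one of these is at most $\mathcal E$. \qed

\section{Proof of Theorem~\ref{t2}}
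We have $T^{-1/3}\le\eps_*\le1$. For $h=1/(T\eps_*^3)$, the definition \eqref{rate} gives
\begin{align}\label{h}
h\le1,\qquad\eps_*\le h^p,\qquad Q/T\le h^{2r}.
\end{align}
The second inequality is an equality when the first entry of \eqref{rate} attains the minimum. Otherwise the third is an equality.

Coupled calls are made only when $q=r$, and they have at most $r+1\le K$ points. If $T<q+2$, the claim follows from $\Norm{\nabla f(\x_1)}\le\sqrt{2L\Delta}\le L+\Delta$. Otherwise apply Lemma~\ref{upper} with $\beta=\eps_*^2$. Its first four terms sum to at most $(\Delta+L+2\sigma)\eps_*$. In the first case of \eqref{par}, the last term is $L_ph^p=L_p\eps_*$. In the second case, it is $L_rh^r\sqrt{\beta T/Q}=L_r\eps_*$. \qed

\section{Proof of Theorem~\ref{t3}}
Use \eqref{scale} and \eqref{ab} with $\eps=\eps_*$, $h=1/(T\eps^3)$ and $N=\lceil T\eps^2\rceil$. Since $T\eps^2\ge1$, we have $N\le2T\eps^2$. Together with \eqref{h}, this yields
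\[
\eps hN\le2,\qquad\eps^2a\le2,\qquad\eps^2b\le2h^{2r}.
\]
The gap is thus at most $cC$, and the additive noise has variance at most $c^2C$. For $1\le s\le p$, the objective satisfies $\Norm{\partial_\v^s\nabla f}\le cC_s\eps h^{-s}\le cC_s$.

It remains to bound the second moment of $\partial_\v^s\nabla$ applied to the rescaled $\Xi$, for $0\le s\le p$. If $K-1\ge p$, then $r=p$ and we use type I. By \eqref{noise}, this moment is at most
\[
c^2\eps^2h^{-2s}C_sb\le2c^2C_sh^{2(p-s)}\le2c^2C_s.
\]
If $K-1<p$, then $r=K-1$ and we use type II with $\tau=h$. The moment is at most
\[
c^2\eps^2h^{-2s}C_sb\,h^{2(s-r)}\le2c^2C_s.
\]
Hence Assumptions~\ref{a1}--\ref{a4} hold once $c$ is small enough in terms of $p,K,\Delta,\sigma,L_1,\dots,L_p$. The risk is at least $c\eps_*/30$. \qed

\section{Proof of Theorem~\ref{t4}}
Let $\omega:\R\to\R$ be smooth and compactly supported, with $\omega(x)=x$ on $[-2,2]$. Let $\zeta$ be a uniform random sign and let the outer oracle be exact. Define
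\[
g(x;\zeta)=\big(-\omega(x),\ \zeta\,\omega(x)\big),\qquad f(u',u)=u'+\tfrac12\omega(u)^2,\qquad x_1=0.
\]
Both levels are Lipschitz and smooth, uniformly in $\zeta$. The inner value and Jacobian are bounded, so they have bounded variance. The objective $F=-\omega$ is bounded, and $F'=-1$ on $[0,1]$.

Let $u_t$ be the second coordinate of $\u_t$. We prove by induction that
\[
0\le x_t\le1,\qquad|u_t|\le x_t,\qquad v_t=x_t-1.
\]
For $t=1$, every batch gives $u_1=0$ and $v_1=-1$. Suppose the claim holds at time $t-1$. Then $x_t=x_{t-1}+\eta_{t-1}(1-x_{t-1})$ lies in $[x_{t-1},1]$, so $\delta_t:=x_t-(1-\beta)x_{t-1}\ge0$. The first line of \eqref{comp} gives
\[
u_t=(1-\beta)u_{t-1}+\zeta_t\delta_t,\qquad|u_t|\le(1-\beta)x_{t-1}+\delta_t=x_t.
\]
For $|x|,|u|\le1$, we have $\nabla f(u',u)\nabla g(x;\zeta)=-1+\zeta u$. The second line of \eqref{comp} and $\zeta_t^2=1$ then give
\[
v_t=(1-\beta)v_{t-1}-\beta+\zeta_t\big(u_t-(1-\beta)u_{t-1}\big)=(1-\beta)(x_{t-1}-1)-\beta+\delta_t=x_t-1.
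\]
All iterates therefore stay in $[0,1]$, where $|F'|=1$. \qed

\end{document}
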